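# Trading Shared Initializations for Local Samples in Personalized Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A server whose users have different preferences over $m$ objectives can store $b$ shared initializations and let each user adapt one of them on $S$ local examples. Existing guarantees for this design are conditional on the training trajectory and do not say how the error depends on $b$. **How small can the personalization error be with $b$ initializations and $S$ examples?** We answer this question for convex losses and Chebyshev preferences, for every fixed $m$ and with no dependence on the number of parameters. Write $h=b^{-1/(m-1)}$ and $s=S^{-1/2}$. The minimax error is $\Theta(\min\{s,h\sqrt s\})$ for Lipschitz losses. For smooth losses it is $\min\{s,h^2+hs\}$, up to logarithms in $b$. If stored models can be merged before adaptation, it is $\Theta(\min\{s,h^2\})$. In all three cases, fewer than $S^{(m-1)/4}$ initializations give only a constant-factor gain over local training. The upper bounds rest on covering theorems for Pareto sets in parameter space that need no curvature lower bound.

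## 1 Introduction

Users of a language model weigh objectives such as helpfulness and honesty differently, and each user supplies little feedback. Yang, Yuan and Yang (2026) address this with Approximate Pareto Optimality (APO). It divides users into $b$ clusters, learns an initialization for each cluster, and adapts it to a new user on a few examples.

Their analysis leaves the value of this design undetermined. The initialization bound assumes a descent margin and contains a tolerance that is not shown to be small. The adaptation bound uses fresh samples at every step and a Polyak–Łojasiewicz inequality. It also assumes a differentiable Chebyshev objective, although that objective generally has a kink at a balanced optimum. The budget $b$ is preset, and no lower bound is given. We therefore ask: **what is the best error that any clustering, initializations and adaptation method can achieve with budgets $b$ and $S$?**

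The table gives the answer for convex losses, with $h=b^{-1/(m-1)}$ and $s=S^{-1/2}$. Local training alone has error of order $s$, and using a stored model unchanged has error of order $h$.

| Losses | Adapt one stored model | Merge stored models, then adapt |
|---|---|---|
| Lipschitz | $\min\{s,\ h\sqrt s\}$ | $\min\{s,\ h^2\}$ |
| Smooth | $\min\{s,\ h^2+hs\}$, up to logarithms | $\min\{s,\ h^2\}$ |

Our contributions are as follows. **1)** We bound the number of initializations needed so that every preference has a near-optimal solution close to one of them. **2)** We give an adaptation rule that uses $S$ examples in total, one initialization and its $m$ loss values. **3)** We prove matching lower bounds that allow unlimited local computation and a server that knows the population losses. **4)** We show that learning the initializations from $n$ pooled examples adds only $O(\sqrt{\log n/n})$ to the error.

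## 2 Related Work

**Shared Initializations under Data Scarcity.** Khodak et al. (2019) and Denevi et al. (2019) obtain error of order $r/\sqrt S$ when the task optima lie within distance $r$ of one initialization. Chen et al. (2021) give minimax rates for personalized federated learning in terms of a similar radius. Saunshi et al. (2020) show that a single initialization can be useless in a convex model. In these works the similarity of the tasks is specified in advance. We derive it from the multi-objective structure and find its dependence on $b$.

**Small Sets of Models for Many Preferences.** Approximate Pareto sets go back to Papadimitriou and Yannakakis (2000), and Diakonikolas and Yannakakis (2008) study the version that allows convex combinations. Recent work gives sharper multiplicative covers of convex sets (Compton et al., 2026), portfolios of aligned language models (Kim et al., 2026), and few-shot learning from a Pareto cover (Wegel et al., 2026). These covers live in loss space, whereas the cost of fine-tuning depends on distance in parameter space. Strong convexity gives the Pareto set a simplex-like structure in parameter space (Hamada et al., 2019), but we do not assume it.

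**Tools.** Our adaptation rule is the stochastic saddle-point method of Nemirovski et al. (2009) with a control variate. The Lipschitz cover refines a covering of Arya et al. (2024), and the merging upper bound follows directly from Bronshtein and Ivanov (1975). The smooth cover uses a volume estimate in the spirit of Yomdin's (1983) quantitative Sard theorem, with convexity replacing bounds on dimension and higher derivatives. Hiding coordinates and smoothing a hard instance are classical lower-bound devices (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015).

## 3 Methodology

We first define the minimax problem. We then construct the initializations, describe the adaptation rule, and state the guarantees. Proofs are in the appendices.

### 3.1 Preliminaries and Problem Setup

Fix $m\ge2$ and let $k=m-1$. **All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $m$.** Let $B$ be the Euclidean unit ball of $\mathbb R^d$ and $\Delta$ the probability simplex in $\mathbb R^m$. Vector inequalities are componentwise.

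An instance consists of a distribution of examples $z$ and losses $\ell_j(w;z)$, $j\in[m]$. The population losses are $l_j(w)=\mathbb E\,\ell_j(w;z)$. As in the adaptation analysis of APO, users share these losses and differ in their preference $\lambda\in\Delta$. A user's objective is
$$\psi_\lambda(w)=\max_j\lambda_jl_j(w),\qquad \psi_\lambda^*=\min_w\psi_\lambda(w).$$

**Assumption 3.1 (Lipschitz class $\mathcal L$).** Each $\ell_j(\cdot;z)$ is convex and 1-Lipschitz on $\mathbb R^d$, with $l_j\ge0$ and $l_j(0)\le1$. For every $w\in\mathbb R^d$ there is $w'\in B$ with $l(w')\le l(w)$.

**Assumption 3.2 (Smooth class $\mathcal S$).** Assumption 3.1 holds, and each $\nabla l_j$ is 1-Lipschitz.

Both classes allow every dimension $d$, and both have $l(B)\subset[0,2]^m$.

An *adaptation rule* is a randomized map from an initialization $w_0$ and $S\ge1$ independently sampled loss functions $\ell(\cdot;z_t)$ to an output $\hat w$. It is *coordinate-free* if, for every isometry $\Gamma$ of $\mathbb R^d$, its output on $\Gamma w_0$ and the functions $\ell(\Gamma^{-1}\cdot\,;z_t)$ has the law of $\Gamma\hat w$.

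Examples include stochastic gradient descent with momentum, proximal fine-tuning, and the controlled-ascent update of Mahapatra and Rajan (2020) used in APO. Any number of passes over the data is allowed. Some restriction is necessary, since an arbitrary rule could decode the optimum from the digits of $w_0$.

**Definition 3.3 (Scheme).** A scheme consists of a library $W\subset B$ with $|W|\le b$ and, for each $\lambda$, an initialization $w_0\in W$ and a coordinate-free rule. All of these may depend on the instance. For a class $\mathcal C$, let
$$R_{\mathcal C}(b,S)=\sup_{\text{instance}\in\mathcal C}\ \inf_{\text{scheme}}\ \sup_{\lambda\in\Delta}\ \mathbb E\bigl[\psi_\lambda(\hat w)-\psi_\lambda^*\bigr].$$
The inner supremum is the *risk* of the scheme. Define $R^{\rm merge}_{\mathcal C}$ in the same way, but allow any $w_0\in\operatorname{span}W$.

### 3.2 Constructing Clusters: Covering the Pareto Set in Parameter Space

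An initialization is useful when some near-optimal solution lies close to it. The exact optimum may still be far away.

**Definition 3.4 (Cover).** A set $W\subset B$ is an *$(r,\varepsilon)$-cover* if, for each $w\in B$, there are $w_0\in W$ and $\|v\|\le r$ with $l(w_0+v)\le l(w)+\varepsilon\mathbf 1$. A $(0,\eta)$-cover is an *$\eta$-Pareto set*.

A cover defines a clustering: assign each preference to an initialization that covers one of its optima.

**Theorem 3.5 (Lipschitz cover).** *Under Assumption 3.1, for all $r,\delta\in(0,1]$ and $\eta\ge0$, every $\eta$-Pareto set contains a $(2r,\,3r\delta+\eta)$-cover of size at most $C(r\sqrt\delta)^{-k}$.*

**Theorem 3.6 (Smooth cover).** *Under Assumption 3.2, for all $r\in(0,\frac12]$ and $\eta\ge0$, every $\eta$-Pareto set contains a $(2r,\,C(r^2+\eta))$-cover of size at most $C\bigl(r^{-1}\log^2(1/r)\bigr)^k$.*

At tolerance $r^2$, a smooth convex Pareto set can thus be covered almost as cheaply as a $k$-dimensional cube, whatever the dimension or conditioning. The difficulty is that a short step changes the trade-off very little where the objective gradients are nearly degenerate. We show that such points occupy a correspondingly small part of the front.

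### 3.3 Few-Shot Adaptation: Anchoring the Loss Values

A user must find out which objective is the bottleneck. Empirical loss values can have error $S^{-1/2}$ however good the initialization is. We therefore let the server send an estimate $\hat l$ of $l(w_0)$, so that the user estimates only changes in loss.

We state the rule for $\Psi(w)=\max_j(a_jl_j(w)-q_j)$, where $a\in[0,1]^m$ and $q\in\mathbb R^m$. A user takes $a=\lambda$ and $q=0$.

**Algorithm 1 (Anchored adaptation with radius $r$).**

1. Set $c_j=a_j\hat l_j-q_j$ and $J=\{j:c_j\ge\max_ic_i-2r\}$. Define
$$H_j(v;z)=c_j+a_j\bigl(\ell_j(w_0+v;z)-\ell_j(w_0;z)\bigr).$$
2. Start with $v_1=0$ and $p_1$ uniform on $J$. For $t=1,\dots,S$, using minimum-norm subgradients, set
$$v_{t+1}=\operatorname{Proj}_{rB}\Bigl(v_t-\tfrac r{\sqrt S}\sum_{j\in J}p_{t,j}\,\partial H_j(v_t;z_t)\Bigr),$$
$$p_{t+1,j}\propto p_{t,j}\exp\Bigl(\tfrac1{4r}\sqrt{\tfrac{8\log m}S}\,H_j(v_t;z_t)\Bigr).$$
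3. Return $\hat w=w_0+\frac1S\sum_{t\le S}v_t$.

**Lemma 3.7.** *Let Assumption 3.1 hold and $\|\hat l-l(w_0)\|_\infty\le\eta$. With probability at least $1-\nu$,*
$$\Psi(\hat w)\le\min_{\|v\|\le r}\Psi(w_0+v)+2\eta+Cr\sqrt{\log(e/\nu)/S}.$$
*In particular, an $(r,\varepsilon)$-cover gives a scheme with risk at most $\varepsilon+Crs$.*

### 3.4 Theoretical Guarantees: From Covers to Minimax Rates

**Theorem 3.8 (Minimax error).** *Let $b,S\ge1$, $h=b^{-1/k}$, $\tilde h=h\log^2(eb)$ and $s=S^{-1/2}$. Then:*

1. $R_{\mathcal L}(b,S)\asymp\min\{s,\ h\sqrt s\}$.
2. $c\min\{s,\ h^2+hs\}\le R_{\mathcal S}(b,S)\le C\min\{s,\ \tilde h^2+\tilde hs\}$.
3. $R^{\rm merge}_{\mathcal L}(b,S)\asymp R^{\rm merge}_{\mathcal S}(b,S)\asymp\min\{s,\ h^2\}$.

Definition 3.3 lets the server know the instance, which strengthens the lower bounds. For the upper bounds, pooled examples suffice.

**Theorem 3.9 (Collaborative learning).** *Suppose also that $|\ell_j(0;z)|\le1$. From $n\ge2$ independent examples, the server can compute a library of size at most $b$, estimates of its losses, and an assignment of all preferences, with the following guarantee. With probability at least $1-1/n$, the risk of Algorithm 1 is at most the upper bound in part 1 (for $\mathcal L$) or part 2 (for $\mathcal S$) of Theorem 3.8, plus $C\sqrt{\log n/n}$.*

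## 4 Consequences and Scope

**Clustering has a threshold.** If $b\le S^{k/4}$, every rate in Theorem 3.8 is of order $S^{-1/2}$. Below this budget, no clustering criterion or meta-training procedure improves the worst-case rate of local training.

**Above the threshold, the two resources reinforce each other.** At $b\asymp S^{k/2}$, the library alone and the local data alone each give error of order $S^{-1/2}$. Together they give $S^{-3/4}$ for Lipschitz losses and $\tilde O(1/S)$ for smooth losses. For a target error $\varepsilon\le cS^{-1/2}$, the necessary and sufficient budget is
$$b\asymp\bigl(\varepsilon S^{1/4}\bigr)^{-k}\ \text{ in }\mathcal L,\qquad b=\tilde\Theta\Bigl(\varepsilon^{-k/2}+(\varepsilon\sqrt S)^{-k}\Bigr)\ \text{ in }\mathcal S.$$

**Merging and adaptation do not reinforce each other.** Part 3 covers weight interpolation (Ramé et al., 2023) with optimally chosen models and coefficients. In the worst case, merging followed by adaptation has the same rate as the better of the two used alone. For smooth losses and $S\ge b^{2/k}$, adapting a single stored model already attains this rate up to logarithms.

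**Scope of the lower bounds.** The bounds $\min\{s,h\sqrt s\}$ and $\min\{s,h^2\}$ use dimensions that grow with the budgets. They also hold for any rule that leaves unchanged the coordinates on which its sampled losses do not depend, such as Adam without weight decay. The bound $hs$ relies on the rule being coordinate-free.

The instance for $hs$ has smooth sample losses, whereas the instance for $\min\{s,h^2\}$ has bounded smoothness only at the population level. If every sample loss must be 1-smooth, our bounds therefore match up to logarithms for $S\le b^{2/k}$. The rate for larger $S$ in that subclass is left open.

## 5 Conclusion

We determined how shared initializations and local examples trade off in convex multi-objective personalization, up to constants for Lipschitz losses and up to logarithms for smooth losses. The guarantees hold for every preference and a fixed sample budget, with no assumptions on the training trajectory. They are worst-case results for shared convex losses, and do not cover nonconvex aligners or users with different data distributions.

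## Appendix A. The Covering Theorems

### A.1 Proof of Theorem 3.5

We use the following theorem of Arya et al. (2024). *Let $K\subset\mathbb R^m$ be a convex body, let $\delta\in(0,1]$, and let $K^+$ be the dilation of $K$ by $1+\delta$ about its centroid. Then $K$ is covered by at most $2^{O(m)}\delta^{-(m-1)/2}$ convex bodies $D=o+M$ with $M=-M$ and $o+2M\subset K^+$.*

Apply it to the convex body
$$K=\{q\in[0,3]^m:\ q\ge l(w)\text{ for some }w\in B\}.\tag{1}$$

**Step 1 (A net in each body).** For each $D=o+M$, choose a maximal subset of $\partial K\cap D$ whose pairwise differences lie outside $rM$. The translates of $\frac r2M$ centered at these points are disjoint and lie in $(K\cap D)+\frac r2M$. By symmetry of $M$ and a supporting hyperplane, at least half of each translate lies outside $K$. So the number $N$ of points satisfies
$$\tfrac N2\bigl(\tfrac r2\bigr)^m\operatorname{vol}M\le\operatorname{vol}\bigl((K\cap D)+\tfrac r2M\bigr)-\operatorname{vol}(K\cap D)\le\bigl((1+\tfrac r2)^m-1\bigr)\operatorname{vol}M.$$
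The last inequality is monotonicity of mixed volumes, applied to $K\cap D\subset D$. Thus $N=O(r^{-k})$.

For each net point $q_0$, put in $W$ a member $w_0$ of the given $\eta$-Pareto set with $l(w_0)\le q_0+\eta\mathbf1$. Then $|W|=O((r\sqrt\delta)^{-k})$.

**Step 2 (Moving toward a farther point).** Given $w\in B$, choose $q\in\partial K$ with $q\le l(w)$. Choose a body $D$ containing $q$ and a net point $q_0\in D$ with $q-q_0\in rM$. Then
$$q_1=q_0+(q-q_0)/r\in o+2M\subset K^+,$$
so some $u\in B$ has $l(u)\le q_1+3\delta\mathbf1$. Since $q=(1-r)q_0+rq_1$, convexity gives
$$l\bigl((1-r)w_0+ru\bigr)\le q+(3r\delta+\eta)\mathbf1.$$
This point is within $2r$ of $w_0$. ∎

### A.2 Proof of Theorem 3.6

Let $\varepsilon=C_0(r^2+\eta)$, with $C_0\ge1$ chosen below. We may assume $\varepsilon\le2$, since otherwise one point is a cover.

**Step 1 (Reduction to stationary pairs).** Call $(w,\theta)\in B\times\Delta$ a *stationary pair* if $\sum_j\theta_j\nabla l_j(w)=0$ and $\min_j\theta_j\ge r^2/(4m)$.

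Given a target $w^*\in B$, let $\kappa_j(w)=l_j(w^*)+\varepsilon-l_j(w)$. Let $w'$ maximize $\prod_j\kappa_j$ over $\{w\in B:\kappa(w)\ge0\}$; this is an analytic center. The maximum is at least $\varepsilon^m>0$. By Assumption 3.1, $w'$ also maximizes $\sum_j\log\kappa_j$ without the constraint $w\in B$.

Define $\theta'\in\Delta$ by $\theta'_j\propto1/\kappa_j(w')$. Then $\sum_j\theta_j'\nabla l_j(w')=0$, so $w'$ minimizes $\langle\theta',l\rangle$. Hence $\sum_j\theta'_j\kappa_j(w')\ge\varepsilon$. The summands are equal, so each is at least $\varepsilon/m$. That is,
$$l_j(w')+\frac{\varepsilon}{m\theta'_j}\le l_j(w^*)+\varepsilon.$$
Since $\kappa_j(w')\le4$, we also have $\theta'_j\ge\varepsilon/(4m)$, so $(w',\theta')$ is a stationary pair.

It therefore suffices to find $W$ such that each stationary pair $(w',\theta')$ has $w_0\in W$ and $\|v\|\le2r$ with
$$\theta'_j\bigl(l_j(w_0+v)-l_j(w')\bigr)\le C_1(r^2+\eta)\quad\text{for all }j.\tag{2}$$
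The remaining steps do not involve $C_0$, so we can then take $C_0=\max\{1,mC_1\}$.

**Step 2 (Types).** Let $\gamma=1/(m2^{m+1})$. For a stationary pair $(w,\theta)$, round each $\theta_j$ down to an integer power $\bar\theta_j$ of $1+\gamma$. Set $f_j=\bar\theta_jl_j$ and $\alpha_j=\theta_j/\bar\theta_j\in[1,1+\gamma]$. Each $f_j$ is convex, 1-Lipschitz and 1-smooth. The matrix $G(w)$ with columns $g_j=\nabla f_j(w)$ satisfies $G(w)\alpha=0$.

Order the columns greedily, each time taking one that is farthest from the span of those already taken. Let $\sigma_1\ge\dots\ge\sigma_m$ be these distances. Then $\sigma_m=0$, because $G(w)\alpha=0$ and $\alpha>0$. For $j\ge i$,
$$\Bigl\|g_j-\sum_{p<i}c_{jp}g_p\Bigr\|\le\sigma_i\quad\text{for some }|c_{jp}|\le2^m.\tag{3}$$
To see this, project $g_j$ onto the span of the $g_p$ with $p<i$ and $\sigma_p>0$. In the Gram–Schmidt basis, the $p$-th coordinate of $g_p$ is $\sigma_p$, and that of each later column is at most $\sigma_p$ in absolute value. Back substitution gives $|c_{jp}|\le1+\sum_{p'>p}|c_{jp'}|$, which proves (3).

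The *type* of a pair records $\bar\theta$, the column order, and the powers of two $\omega_1,\dots,\omega_k$ with $\sigma_i+r\in(\omega_i/2,\omega_i]$. The largest entry of $\bar\theta$ has $O(1)$ possible values. So there are $O(\log^{2k}(1/r))$ types. Fix a type and index the objectives in its order. We will cover it with $O(r^{-k})$ points.

**Step 3 (Slices are thin).** To each pair of this type associate the cell
$$E(w)=f(w)+G(w)^\top(rB)+[-r^2,r^2]^m.$$
If $u\in E(w)$ arises from $v\in rB$, smoothness gives $\|u-f(w+v)\|_\infty\le2r^2$.

Let $u\in E(w)$ and $u'\in E(w')$ arise from $v$ and $v'$. Convexity gives $f(w'+v')\ge f(w)+G(w)^\top(w'+v'-w)$, and $\|w+v-w'-v'\|\le3$. Thus, for every $a\in[0,2]^m$,
$$\langle a,u-u'\rangle\le3\|G(w)a\|+O(r^2).\tag{4}$$

Suppose that $u_p=u'_p$ for all $p<i$. Choose any $t_i,\dots,t_m\in[1,1+\gamma]$ and set
$$a_j=t_j\quad(j\ge i),\qquad a_p=\alpha_p-\sum_{j\ge i}(t_j-\alpha_j)c_{jp}\quad(p<i).$$
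By (3) and the choice of $\gamma$, we have $a\in[0,2]^m$ and $\|G(w)a\|\le\sigma_i(w)$. Apply (4), then exchange the two pairs, to get
$$\Bigl|\sum_{j\ge i}t_j(u_j-u'_j)\Bigr|\le3\max\{\sigma_i(w),\sigma_i(w')\}+O(r^2).$$
Use this once with all $t_j=1$ and once with $t_i$ raised to $1+\gamma$. Subtracting shows, for every $i\le m$,
$$u_p=u'_p\ \text{ for all }p<i\quad\Longrightarrow\quad|u_i-u'_i|\le C\bigl(\max\{\sigma_i(w),\sigma_i(w')\}+r^2\bigr).\tag{5}$$

**Step 4 (Packing).** Let $\pi$ project onto the first $k$ coordinates. By (5) and Fubini's theorem, applied one coordinate at a time, any finite union of sets $\pi E(w)$ has volume at most $C\prod_{i\le k}\omega_i$.

Each $\pi E(w)$ contains a translate of $rA^\top B'$, where $B'$ is the unit ball of $\mathbb R^{d+k}$ and $A$ has columns $(g_i,re_i)$, $i\le k$. The $i$-th column of $A$ has distance at least $\sqrt{\sigma_i^2+r^2}$ from the span of the earlier ones. Hence
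$$\operatorname{vol}\pi E(w)\ge c\,r^k\sqrt{\det A^\top A}\ge c'r^k\prod_{i\le k}\omega_i.$$

A family of pairs with disjoint projected cells therefore has size $O(r^{-k})$. Take a maximal such family. For each member $w$, put in $W$ a point $w_0$ of the given $\eta$-Pareto set with $l(w_0)\le l(w)+\eta\mathbf1$.

**Step 5 (The packing covers).** Let $(w',\theta')$ have this type. By maximality, there are a member $(w,\theta)$ of the family and points $u\in E(w)$, $u'\in E(w')$ with $\pi u=\pi u'$. Let these arise from $v$ and $v'$. Since $\sigma_m=0$, (5) gives $\|u-u'\|_\infty=O(r^2)$.

A convex 1-smooth function satisfies
$$\tfrac12\|\nabla f_j(y)-\nabla f_j(w)\|^2\le f_j(y)-f_j(w)-\langle\nabla f_j(w),y-w\rangle.$$
Sum this with the weights $\alpha_j\ge1$ of the pair $(w,\theta)$. Since $G(w)\alpha=0$,
$$\|G(y)-G(w)\|_F^2\le2\langle\alpha,f(y)-f(w)\rangle.$$
At $y=w'+v'$, the right side is $2\langle\alpha,u-f(w)\rangle+O(r^2)=O(r^2)$. By smoothness, $\|G(w')-G(w)\|_F=O(r)$. At $y=w_0$, we obtain $\|G(w_0)-G(w)\|_F=O(\sqrt\eta)$. Consequently,
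$$\begin{aligned}
f(w_0+v-v')&\le f(w_0)+G(w_0)^\top(v-v')+2r^2\mathbf1\\
&\le f(w)+G(w)^\top v-G(w')^\top v'+O(r^2+\eta)\mathbf1\\
&\le f(w')+O(r^2+\eta)\mathbf1.
\end{aligned}$$
The last line uses $\|u-u'\|_\infty=O(r^2)$. Since $\theta'_j\le2\bar\theta_j$, this proves (2). ∎

## Appendix B. Upper Bounds

### B.1 Proof of Lemma 3.7

Let $H_j(v)=\mathbb EH_j(v;z)$. On $rB$ we have $|H_j(v;z)-c_j|\le r$. So $\max_jH_j(v)$ is attained in $J$, and it differs from $\Psi(w_0+v)$ by at most $\eta$. Let $v^*$ minimize it over $rB$.

For $j\in J$, all values $H_j(v;z)$ lie in one interval of length $4r$. The standard regret bounds for exponential weights and projected subgradient descent give, for each $j\in J$,
$$\begin{aligned}
\sum_tH_j(v_t;z_t)&\le\sum_t\langle p_t,H(v_t;z_t)\rangle+4r\sqrt{\tfrac12S\log m}\\
&\le\sum_t\langle p_t,H(v^*;z_t)\rangle+Cr\sqrt S.
\end{aligned}$$
Replace the sampled values on the far left and far right by their conditional expectations. This introduces a martingale with increments bounded by $4r$. Azuma's inequality and a union bound over $J$ bound these martingales by $Cr\sqrt{S\log(e/\nu)}$. Dividing by $S$ and using convexity proves the first claim. Integrating over $\nu$, with $\hat l=l(w_0)$, proves the second. ∎

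### B.2 Upper bounds in Theorem 3.8

Any single point of $B$ is a $(2,0)$-cover, so risk $O(s)$ is always achievable.

*Part 1.* Apply Theorem 3.5 to the $0$-Pareto set $B$, with $\delta=s$ and $r=C'h/\sqrt s$. For $C'$ large enough, the cover has at most $b$ points, and its risk is $O(rs)=O(h\sqrt s)$. If this choice gives $r>1$, then $s=O(h\sqrt s)$ and one point suffices.

*Part 2.* Apply Theorem 3.6 with $r=C'\tilde h$. Since $\log(1/r)\le\log(eb)$, the cover has at most $b$ points for $C'$ large enough. Its risk is $O(\tilde h^2+\tilde hs)$. If $r>\frac12$, then $s=O(\tilde hs)$ and one point suffices.

*Part 3.* Bronshtein and Ivanov (1975) show that a convex body of diameter $O(1)$ in $\mathbb R^m$ is within Hausdorff distance $\varepsilon\le1$ of a polytope with $O(\varepsilon^{-k/2})$ vertices. So the body (1) is within $O(h^2)$ of a polytope with at most $b$ vertices. For each vertex $q$, store a point $w\in B$ with $l(w)\le q+O(h^2)\mathbf1$. By convexity, the convex combinations of the stored points form an $O(h^2)$-Pareto set. No adaptation is needed. ∎

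### B.3 Proof of Theorem 3.9

We may assume $n\ge5$. Let $\eta=\sqrt{\log n/n}$, and let $(r,\varepsilon)$ be the parameters of the cover used in B.2, so that $r\le2$. Split the examples into five nearly equal parts and use one for each stage.

1. Estimate $l(0)$.
2. For each $q$ in an $\eta$-grid of $[0,2]^m$, run Algorithm 1 from $0$ with radius 1 and $a=\mathbf1$. Let $Z$ be the set of outputs.
3. Estimate $l$ at every point of $Z$.
4. For each $w_0\in Z$ and each $\lambda$ in an $\eta$-net $\Lambda$ of $\Delta$, run Algorithm 1 on $\psi_\lambda$ with radius $r$.
5. Estimate $l$ at the outputs of stage 4.

There are $n^{O(1)}$ runs and estimates, and sample losses are bounded by 4 on $3B$. By Hoeffding's inequality and Lemma 3.7, all are accurate to $O(\eta)$ with probability at least $1-1/n$.

On this event $Z$ is an $O(\eta)$-Pareto set, as one sees by taking $q$ nearest to $l(w)$. For $w_0\in Z$ and $\lambda\in\Lambda$, the server knows
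$$V(w_0,\lambda)=\min_{\|v\|\le r}\psi_\lambda(w_0+v)-\psi_\lambda^*$$
to within $O(\eta)$. It selects, by finite search, a set $W\subset Z$ of size at most $b$ that minimizes the estimate of $\max_{\lambda\in\Lambda}\min_{w_0\in W}V(w_0,\lambda)$. By Theorem 3.5 or 3.6, or by the one-point cover, the true value for $W$ is at most $\varepsilon+O(\eta)$.

Each preference receives the best estimated initialization for its nearest point of $\Lambda$. Since $V$ is $O(1)$-Lipschitz in $\lambda$, Lemma 3.7 gives risk at most $\varepsilon+Crs+O(\eta)$. ∎

## Appendix C. Lower Bounds

Fix a $k$-dimensional cube $Q\subset\{\xi\in\Delta:\min_j\xi_j\ge1/(2m)\}$ whose side depends only on $m$. Write $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. This is a norm on vectors with zero sum.

The instances in C.1–C.3 satisfy the assumptions with constants depending on $m$ in place of 1, including the radius of $B$. Rescaling parameters and losses puts them in $\mathcal L$ or $\mathcal S$ and changes the risk by a constant factor. These three subsections allow libraries anywhere in $\mathbb R^d$.

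### C.1 A block construction

Let $F:\mathbb R^m\times\mathbb R^N\to[1,\infty)^m$ have convex components that are $O(1)$-Lipschitz in the first argument and $s$-Lipschitz in the second. Set $T=2S$ and
$$w=(x,y_1,\dots,y_T),\qquad\ell(w;t)=F(x,\sqrt T\,y_t),\qquad t\text{ uniform on }[T].$$
These losses are $O(1)$-Lipschitz. If $F$ is 1-smooth, so is $l$. By Jensen's inequality, each value of $l$ is at least some value of $F$. Conversely, $l$ attains $F(x,y)$ at the point $(x,y/\sqrt T,\dots,y/\sqrt T)$, which has the same norm as $(x,y)$.

**Lemma C.1.** *Let $q=O(1)$ be a value of $F$, and let $\theta\in\Delta$ satisfy $\langle\theta,F\rangle\ge\langle\theta,q\rangle$ everywhere. Consider a scheme with risk $R$, with or without merging. Let $w_0=(x^0,y^0_1,\dots,y^0_T)$ be its initialization for $\lambda_j\propto1/q_j$. For $\varepsilon=CR$, there is $\bar w=(x,y_1,\dots,y_T)$ with $l(\bar w)\le q+\varepsilon\mathbf1$ such that at least $T/4$ indices $t$ satisfy*
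$$\bigl\langle\theta,\ F(x,\sqrt T\,y_t^0)-q\bigr\rangle\le4\varepsilon.\tag{6}$$

*Proof.* Condition on the sample. Let $\Gamma$ send $y_t$ to $2y_t^0-y_t$ for every unsampled $t$ and fix all other coordinates. It preserves $w_0$ and the sampled losses, so $\hat w$ and $\Gamma\hat w$ have the same conditional law. Their midpoint agrees with $w_0$ on at least $T/2$ blocks. By convexity, its expected suboptimality is at most $R$.

Choose a realization $\bar w$ of the midpoint with suboptimality at most $R$. Since $\psi_\lambda^*\le\lambda_jq_j$ and $\lambda_j\ge c$ for every $j$, we get $l(\bar w)\le q+\varepsilon\mathbf1$. The numbers $\langle\theta,F(x,\sqrt Ty_t)-q\rangle$ are nonnegative and have mean at most $\varepsilon$. At most $T/4$ of them exceed $4\varepsilon$, which leaves at least $T/4$ unchanged blocks. ∎

To define $F$, divide $Q$ into congruent cubes of side $\rho$, called *cells*. Let $\xi^1,\dots,\xi^N$ be their vertices. For a probability vector $p\in\mathbb R^N$, write $\xi(p)=\sum_ip_i\xi^i$. Define
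$$\Phi(x,y)=\min_p\Bigl\{\sum_ip_i\|\xi^i\|^2+4\|x-\xi(p)\|+s\|y-p\|\Bigr\}.$$
This function is convex, 4-Lipschitz in $x$ and $s$-Lipschitz in $y$. For $\theta\in\Delta$, put $\Phi_\theta(x,y)=\Phi(x,y)-2\langle\theta,x\rangle+\|\theta\|^2$. If $p$ attains the minimum at $(x,y)$, then
$$\Phi_\theta(x,y)\ge\sum_ip_i\|\xi^i-\theta\|^2+2\|x-\xi(p)\|+s\|y-p\|.\tag{7}$$
For every probability vector $p$,
$$\Phi_\theta(\xi(p),p)\le\sum_ip_i\|\xi^i-\theta\|^2.\tag{8}$$

### C.2 The bound $\min\{s,h\sqrt s\}$ for Lipschitz losses

Take $\rho\asymp\sqrt s$ and $F_j(x,y)=4-2x_j+\Phi(x,y)$. Applying (7) and (8) with $\theta=e_j$ shows that $F\ge\mathbf1$ and that each point is dominated by some $(\xi(p),p)$. These points have norm at most $\sqrt2$, so the instance is in $\mathcal L$ after rescaling.

**Step 1 (Targets).** Let $\xi\in Q$ lie in a cell with center $\theta$. Write $\xi=\xi(p^*)$ with $p^*$ supported on the vertices of that cell, and set $q=F(\xi,p^*)$.

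Let $D_i=\|\xi^i-\theta\|^2-k\rho^2/4$. Then $D_i=0$ at the vertices of the cell. At every other vertex $D_i\ge2\rho^2$, and hence $\|\xi^i-\theta\|\le CD_i/\rho$. By (7) and (8), the minimum of $\Phi_\theta$ is $k\rho^2/4$, attained at $(\xi,p^*)$. So Lemma C.1 applies to $q$ and $\theta$.

**Step 2 (An unchanged block locates the target).** Let $t$ satisfy (6), let $y=\sqrt Ty_t^0$, and let $p$ attain $\Phi(x,y)$. By (7),
$$\sum_ip_iD_i+2\|x-\xi(p)\|+s\|y-p\|\le4\varepsilon.\tag{9}$$

We have $l(\bar w)-q\le\varepsilon\mathbf1$ and $\langle\theta,l(\bar w)-q\rangle\ge0$, with every $\theta_j\ge1/(2m)$. So $\|l(\bar w)-q\|_\infty=O(\varepsilon)$. The vector $l(\bar w)-q$ equals $-2(x-\xi)$ plus a multiple of $\mathbf1$, which gives $\operatorname{osc}(x-\xi)=O(\varepsilon)$. Since $\xi(p)-\xi$ has zero sum, (9) then gives $\|\xi(p)-\xi\|=O(\varepsilon)$.

Move all the mass of $p$ outside the cell to one vertex of the cell, and call the result $p'$. By (9) and the bounds on $D_i$,
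$$\|y-p'\|\le C\varepsilon/s,\qquad\|\xi-\xi(p')\|\le C\varepsilon/\sqrt s.\tag{10}$$
Say that $y$ *serves* $\xi$ if (10) holds for some probability vector $p'$ supported on the vertices of one cell.

**Step 3 (Counting).** If $\varepsilon\ge cs$, the bound is proved, so assume otherwise for a small constant $c$. Suppose that $y$ serves two targets through $p'$ and $p''$. Then $\|p'-p''\|\le2C\varepsilon/s<2^{-k/2}$. Since $\|p'\|\ge2^{-k/2}$, their supports intersect.

Thus $p'-p''$ has zero sum and is supported on at most $2^{k+1}$ vertices, all within $O(\rho)$ of each other. It follows that $\|\xi(p')-\xi(p'')\|=O(\rho\varepsilon/s)$. The targets served by any one $y$ therefore form a closed set of diameter $O(\varepsilon/\sqrt s)$.

The library has at most $bT$ blocks, and every $\xi\in Q$ is served by at least $T/4$ of them, each scaled by $\sqrt T$. Integrating over $Q$ gives
$$\tfrac T4\operatorname{vol}Q\le bT\cdot C(\varepsilon/\sqrt s)^k.$$
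Hence $\varepsilon\ge ch\sqrt s$. This proves the lower bound in part 1. ∎

### C.3 The bound $\min\{s,h^2\}$ for smooth losses, with merging

Choose $\rho\asymp h$ so that $N\ge6b$. Let $F_j=4-2x_j+\tilde\Phi$, where $\tilde\Phi$ is the Moreau envelope
$$\tilde\Phi(x,y)=\min_{x',y'}\bigl\{\Phi(x',y')+\tfrac12\|x-x'\|^2+\tfrac12\|y-y'\|^2\bigr\}.$$
It is convex and 1-smooth, with the same Lipschitz bounds as $\Phi$. Completing the square gives, for $\theta\in\Delta$,
$$\langle\theta,F(x,y)\rangle=4-3\|\theta\|^2+\min_{x',y'}\bigl\{\Phi_\theta(x',y')+\tfrac12\|x-x'-2\theta\|^2+\tfrac12\|y-y'\|^2\bigr\}.\tag{11}$$

So each $F_j$ is at least 1 and coercive. Every point is therefore dominated by a Pareto optimal point, which minimizes $\langle\theta,F\rangle$ for some $\theta\in\Delta$. By (7), (8) and (11), such a minimizer has the form $(\xi(p)+2\theta,p)$ and has norm at most 4. The instance is in $\mathcal S$ after rescaling.

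For $\theta=\xi^i$, the inner minimum in (11) vanishes at $(3\xi^i,e_i)$, where $e_i$ is the $i$-th unit vector of $\mathbb R^N$. Apply Lemma C.1 with $q=F(3\xi^i,e_i)$. For at least $T/4$ indices $t$, the vector $y=\sqrt Ty_t^0$ admits $y'$ and $p$ with
$$\rho^2(1-p_i)+s\|y'-p\|+\tfrac12\|y-y'\|^2\le4\varepsilon.$$
If $\varepsilon\le c\min\{s,\rho^2\}$ for a small constant $c$, this forces $\|y-e_i\|\le\frac12$.

Even with merging, $y$ lies in the span $U_t$ of the $t$-th blocks of the library, and $\dim U_t\le b$. The orthogonal projection $P_t$ onto $U_t$ satisfies $\sum_i\|P_te_i\|^2\le b$. So at most $4b/3$ of the vectors $e_i$ lie within $\frac12$ of $U_t$. Counting pairs $(i,t)$ gives $NT/4\le4bT/3$, which contradicts $N\ge6b$.

Hence the risk is at least $c\min\{s,h^2\}$. Since $\mathcal S\subset\mathcal L$, this proves the lower bounds in part 3. ∎

### C.4 The bound $hs$ for smooth losses

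**Step 1 (Instance).** Let $d=m$ and $\phi_\tau(x)=\mathbb E\|x-\tau\zeta\|$, with $\zeta$ standard Gaussian. This function is radial, convex, 1-Lipschitz and $(1/\tau)$-smooth. Put $\sigma=4\sqrt{mS}$ and $\tau=\sqrt{1+\sigma^2}$. An example consists of independent vectors $z_j\sim N(e_j,\sigma^2I)$, $j\in[m]$, and
$$\ell_j(w;z)=\tfrac12+\phi_1(w-z_j)-\phi_\tau(0),\qquad l_j(w)=\tfrac12+\phi_\tau(w-e_j)-\phi_\tau(0).$$
On $B$ we have $l_j\in[\frac12,1]$. Projection onto $\Delta$ does not increase any distance $\|w-e_j\|$, so the instance is in $\mathcal S$.

The Hessian of $\phi_1$ is continuous and positive definite, and $\nabla\phi_\tau(x)=\nabla\phi_1(x/\tau)$. So for $\xi\in Q$ we have $\nabla l_j(\xi)=\beta_j(\xi-e_j)$ with $\beta_j\ge cs$.

**Step 2 (Error grows linearly).** By a volume comparison, some $\xi\in Q$ has $\operatorname{osc}(\xi-w_0)\ge ch$ for every $w_0$ in the library. Take $\lambda_j\propto1/l_j(\xi)$, so that $\lambda_j\ge1/(2m)$.

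For any $v$, the numbers $\langle\xi-e_j,v\rangle$ have $\xi$-weighted mean zero and range $\operatorname{osc}(v)$. Their maximum is therefore at least $\operatorname{osc}(v)/(2m)$. By convexity,
$$\psi_\lambda(w)-\psi_\lambda^*\ge\psi_\lambda(w)-\psi_\lambda(\xi)\ge cs\,\operatorname{osc}(w-\xi).\tag{12}$$

**Step 3 (The sample does not reveal the direction).** Let $w_0\in B$ be the initialization assigned to $\lambda$, and let $\Gamma w=2w_0-w$. This isometry fixes $w_0$. It transforms each sampled loss by replacing $z_j$ with $\Gamma z_j$, which shifts the Gaussian mean by at most 4.

The two laws of the whole sample have Kullback–Leibler divergence at most $8mS/\sigma^2=\frac12$. By Pinsker's inequality, and because the rule is coordinate-free, the laws of $\hat w$ and $\Gamma\hat w$ are within total variation distance $\frac12$.

The midpoint of $\hat w$ and $\Gamma\hat w$ is $w_0$, so they cannot both be strictly closer to $\xi$ than $w_0$ is, as measured by $\operatorname{osc}$. Hence $\operatorname{osc}(\hat w-\xi)\ge\operatorname{osc}(w_0-\xi)\ge ch$ with probability at least $\frac14$. By (12), the risk is at least $chs$.

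Together with C.3, this gives
$$R_{\mathcal S}(b,S)\ge c\bigl(\min\{s,h^2\}+hs\bigr)\ge c\min\{s,\ h^2+hs\},$$
which completes the proof of Theorem 3.8. ∎
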